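# When Does Geometric Duality Lift to the Solution Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric duality pairs the faces of the primal and the dual image of a multiple objective linear program. We ask which combinatorial types of such pairs come from a bounded program, with any number of variables, in which the duality lifts to the solution sets. These are exactly the types that occur for a set of data of positive measure. For three objectives, where Steinitz's theorem describes all types, we show that only an exponentially small fraction of the types has this property, and that recognizing them is complete for the existential theory of the reals.

## 1 Introduction

Geometric duality goes back to Heyde and Löhne [11]. It is the basis of the dual variant of Benson's algorithm [6], it is equivalent to Luc's parametric duality [13, 5], and it has been extended to convex problems [10].

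The duality map $\Psi$ of [11] relates the faces of two image sets $\mathcal P$ and $\mathcal D$. An optimal point of either set may have many preimages, so $\Psi$ need not relate the faces of the two solution sets. It does so if all these preimages are unique. We call such programs nondegenerate, and almost all bounded programs are of this kind. Degeneracy can be removed by a perturbation, but this may change the combinatorial type of $\mathcal P$ and $\mathcal D$. Sometimes it can be removed without any change of the images, by a formulation with more variables. We therefore ask: *which combinatorial types are realized by some nondegenerate program?* We call them stable, since they are the types that can survive all small perturbations of the data.

For two objectives every type is stable, as polygons without horizontal or vertical edges show. For three objectives, Steinitz's theorem identifies the types of arbitrary bounded programs with certain 3-connected planar graphs, and one might expect a similar description of the stable ones. We show instead that almost no type is stable and that deciding stability is $\exists\mathbb R$-complete, in particular NP-hard. Some stable types need exponentially many bits in every rational nondegenerate program, although a degenerate program with polynomially many bits exists.

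Hardness of this kind is known for the realization of polytopes (Mnëv [16]), of 4-polytopes (Richter-Gebert and Ziegler [18]) and of simplicial polytopes of unbounded dimension (Adiprasito and Padrol [1]). There the prescribed polytope itself is hard to realize. Here it is three-dimensional and easy to realize, and neither the dimension nor the face structure of the feasible set is prescribed.

Our notion of nondegeneracy is closest to the strictly preserved faces of projected simple polytopes, see Sanyal and Ziegler [20]. The obstructions of Rörig and Sanyal [19] concern projections of a polytope of given type, and the lifting theorem of McDaniel [15] starts from the projection of the whole edge graph. The simple extensions of Kaibel and Walter [12] need not preserve faces and always exist. We know of no earlier study of the types that admit some nondegenerate formulation.

## 2 Preliminaries

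Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $M\in\mathbb R^{q\times n}$. Put $k=(1,\dots,1)^T$, $C=\mathbb R^q_+$ and $K=\mathbb R_+e^q$, where $e^i$ is the $i$-th unit vector. The primal problem of [11] minimizes $Mx$ with respect to $C$ over $\mathcal X=\{x\mid Ax\ge b\}$. The dual problem maximizes $D(u,c)=(c_1,\dots,c_{q-1},b^Tu)^T$ with respect to $K$ over
$$\mathcal U=\{(u,c)\ge0\mid A^Tu=M^Tc,\ k^Tc=1\}.$$
The images are $\mathcal P=M[\mathcal X]+C$ and $\mathcal D=D[\mathcal U]-K$. By [11, Theorem 1 and Lemma 6], all proper faces of $\mathcal P$ are weakly $C$-minimal, and there is an inclusion reversing bijection $\Psi$ from the $K$-maximal proper faces of $\mathcal D$ onto them. The dimensions of corresponding faces add up to $q-1$.

All programs are assumed to be *bounded*: $\mathcal X\ne\emptyset$ and each objective is bounded below on $\mathcal X$. For a weight $c$ in $\Delta=\{c\ge0\mid k^Tc=1\}$ let
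$$h(c)=\min_{x\in\mathcal X}c^TMx,\qquad \mathcal F(c)=\{y\in\mathcal P\mid c^Ty=h(c)\}.$$
The $K$-maximal points of $\mathcal D$ form the graph of $h$. The relative interiors of the $K$-maximal faces thus project to a partition of $\Delta$ into *cells*, and $\Psi$ maps the face over the cell of $c$ to $\mathcal F(c)$. We write $\sigma\le\tau$ if the cell $\sigma$ lies in the closure of $\tau$, and we mark $\sigma$ with the common support $S(\sigma)$ of its weights. The *type* of the program is this marked poset, up to isomorphism. It records the face structure of both images.

Let $q=3$. The *graph* of a type consists of its 0-cells and 1-cells and a further vertex $o$ joined to the three corners of $\Delta$. The set $\mathcal D$, completed by the point at infinity of $-K$, is projectively equivalent to a 3-polytope with this graph. Conversely, sending a vertex of degree three of a 3-polytope to infinity gives the hypograph of a concave piecewise linear function $h$ on $\Delta$. It belongs to the program with $M$ the identity and one constraint $c^Tx\ge h(c)$ for each 0-cell $c$. By Steinitz's theorem [24], the types are therefore the 3-connected planar graphs with a marked vertex of degree three whose neighbors are numbered. Every combinatorial type of 3-polytope has integer coordinates of polynomial encoding length [17], so every type has rational data of polynomial encoding length.

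A subdivision of a convex polygon is *regular* if its polygons are the domains of linearity of a concave function. *Pulling* a point replaces each polygon containing it by the triangles spanned by this point and the sides not containing it. Pulling preserves regularity. A regular triangulation also stays regular if its vertices are moved slightly, with boundary vertices staying on their sides [4].

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. A *simple pseudoline arrangement* $\mathcal L$ consists of the graphs of $N\ge2$ continuous functions on $\mathbb R$ such that any two meet exactly once, where they cross, and no three meet. Each of its $1+N+\binom N2$ regions has a sign vector recording which curves it lies above. A *stretching* is a list of $N$ affine functions on the plane whose regions have the same sign vectors. Their zero lines then reproduce the crossing pattern of $\mathcal L$. We use two known facts.

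**(S1)** Deciding whether $\mathcal L$ is stretchable is $\exists\mathbb R$-complete [16, 22], see also [14].

**(S2)** For some $\kappa>0$ and infinitely many $N$ there is a stretchable $\mathcal L$ all of whose rational stretchings have encoding length at least $2^{\kappa N}$. This is the theorem of [9] under point-line duality.

## 3 Main results

A program is *nondegenerate* if both of these conditions hold.

**(N1)** For each weakly $C$-minimal $y\in\mathcal P$ there is exactly one $x\in\mathcal X$ with $Mx\le y$.

**(N2)** For each $K$-maximal $v\in\mathcal D$ there is exactly one $(u,c)\in\mathcal U$ with $D(u,c)=v$.

In this case the maps $(x,z)\mapsto Mx+z$ on $\mathcal X\times C$ and $D$ on $\mathcal U$ are bijective over the optimal faces of the images. Hence $\Psi$ lifts to an inclusion reversing bijection between the faces of $\mathcal U$ and the faces of $\mathcal X\times C$ that consist of solutions, with the same dimension formula.

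**Theorem 1.** *For a type $\mathcal T$, these three conditions are equivalent.*

(i) *Some nondegenerate program has type $\mathcal T$.*

(ii) *For some $m,n$, the set of data $(A,b,M)$ of programs of type $\mathcal T$ has an interior point.*

(iii) *For some $m,n$, this set has positive Lebesgue measure.*

Such a type is called *stable*. By (iii), these are the types that Gaussian data of a suitable size produce with positive probability.

**Theorem 2.** *There is $\theta<1$ such that, among the types with $q=3$ whose graph has $E$ edges, the fraction of stable ones is $O(\theta^E)$.*

The reason for Theorem 2 is a forbidden local pattern. The next theorem shows that stability also encodes global conditions.

**Theorem 3.** *From a simple arrangement $\mathcal L$ of $N$ pseudolines one can compute in polynomial time a type $\mathcal T$ with $q=3$ for which these three conditions are equivalent.*

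(i) *$\mathcal L$ is stretchable.*

(ii) *Some nondegenerate program with six variables has type $\mathcal T$.*

(iii) *$\mathcal T$ is stable.*

*If a nondegenerate program of type $\mathcal T$ has rational data of encoding length $\ell$, then $\mathcal L$ has a rational stretching of encoding length polynomial in $\ell$ and $N$.*

The theorems are proved in Section 5. The corollaries and examples also use Lemma 1 from there, which describes the cells by pairs $(I,S)$ of constraint and objective indices.

**Corollary 1.** *For every fixed $q\ge3$, deciding whether a given marked poset is a stable type is $\exists\mathbb R$-complete. Hardness holds even if the input is known to be a type.*

*Proof.* Hardness for $q=3$ follows from Theorem 3 and (S1). For $q>3$ put $\pi(i)=\min\{i,3\}$. Given a type $\mathcal T$ with three objectives, let $\mathcal T'$ consist of the pairs $(\sigma,S')$ with $\sigma\in\mathcal T$, $S'\subseteq\{1,\dots,q\}$ and $\pi(S')=S(\sigma)$, ordered componentwise and marked by $S'$. By Lemma 1, repeating the third objective turns a program of type $\mathcal T$ into one of type $\mathcal T'$, and deleting the objectives $4,\dots,q$ turns any program of type $\mathcal T'$ into one of type $\mathcal T$. Both operations preserve nondegeneracy.

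For membership, consider a nondegenerate program with $s$ cells. Delete the constraints that belong to no $I(\sigma)$. Use those that belong to every $I(\sigma)$ as equations to eliminate variables. Conditions (1)–(3) of Lemma 1 are inherited, with the same weights, so the type and nondegeneracy are preserved. The Hasse diagram is connected, so each remaining constraint is the only new index in some covering pair of cells. Thus $n\le m\le s^2$.

Now guess real data of this size, the sets $I(\sigma)$, and solutions of (1) and (2). The closure of a listed full-dimensional cell is $\{c\in\Delta\mid (A_I^T)^{-1}M^Tc\ge0\}$. For fixed $q$, polynomially many arithmetic operations suffice to compute the volumes and faces of these polytopes. So we can check that they fill $\Delta$, that their faces form the given poset, and that (3) holds. Problems with such a real verification algorithm belong to $\exists\mathbb R$ [7]. $\square$

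**Corollary 2.** *For some $\delta>0$ there are infinitely many stable types with $q=3$ for which every rational nondegenerate program has encoding length at least $2^{E^\delta}$, where $E$ is the number of edges of the graph. Each of them is the type of a program of encoding length polynomial in $E$.*

*Proof.* Apply Theorem 3 to the arrangements in (S2), noting that $E$ is polynomially bounded in $N$. The last assertion was shown in Section 2. $\square$

**Remark.** We do not know whether four or five variables would suffice in Theorem 3 (ii).

## 4 Examples

**Example 1.** In the example with three objectives in [11], $\Delta$ is divided into three triangles by joining its barycenter to the corners. This type is not stable. Indeed, in a nondegenerate program a corner has $|S|=1$ and hence $|I|=n$ by (4). All cells above it have the same $I$, by (3). So exactly two 1-cells end at each corner.

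**Example 2.** Let $\mathcal X=\{x\in\mathbb R^4_+\mid x_1+\dots+x_4\le1\}$ and
$$M=\begin{pmatrix}8&-1&-3&2\\-2&4&2&-3\\-2&-1&2&2\end{pmatrix}.$$
Then $h(c)=\min\{0,\ 10c_1-2,\ 5c_2-1,\ 2-5c_1,\ 2-5c_2\}$. For each $c$, the images of the optimal vertices are affinely independent in the coordinates of the support of $c$, so the program is nondegenerate by (3). One cell is the quadrilateral $\frac15<c_1,c_2<\frac25$, whose closure lies in the interior of $\Delta$. In any nondegenerate program of this type, its sides give four different $(n-1)$-subsets of an $n$-set. So the type is stable, but all its formulations with three variables are degenerate.

**Example 3.** Place a new vertex in the quadrilateral of Example 2 and join it to three of the corners. The graph stays 3-connected, so we obtain a type. It passes the test of Example 1, but by Lemma 3 below it is not stable.

## 5 Proofs of the main results

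Let $\mathcal X(c)$ be the set of minimizers of $c^TMx$ over $\mathcal X$, let $I(c)$ be the set of constraints active on all of $\mathcal X(c)$, and let $S(c)$ be the support of $c$. Subscripts select rows. The first lemma adapts the projection lemma of [20] to our setting.

**Lemma 1.** *The map $c\mapsto(I(c),S(c))$ induces an isomorphism from the poset of cells onto the set of pairs $(I,S)$, $S\ne\emptyset$, ordered by inclusion, for which both systems*
$$A_Ix=b_I,\qquad A_jx>b_j\quad(j\notin I),\tag{1}$$
$$A_I^Tu_I=M_S^Tc_S,\qquad u_I>0,\quad c_S>0\tag{2}$$
*are solvable. The program is nondegenerate if and only if all these pairs satisfy*
$$\operatorname{rank}A_I=|I|,\qquad \operatorname{rank}\begin{pmatrix}A_I\\M_S\end{pmatrix}=n.\tag{3}$$
*In this case every cell $\sigma$ satisfies*
$$|I(\sigma)|+|S(\sigma)|=n+1+\dim\sigma.\tag{4}$$

*Proof.* We have $\mathcal F(c)=M[\mathcal X(c)]+\operatorname{cone}\{e^i\mid c_i=0\}$ and $\mathcal X(c)=\{x\in\mathcal X\mid Mx\in\mathcal F(c)\}$. Hence $\mathcal F(c)\supseteq\mathcal F(c')$ if and only if $I(c)\subseteq I(c')$ and $S(c)\subseteq S(c')$. A solvable linear program has a strictly complementary pair of solutions [8], which gives (1) and (2) for $(I(c),S(c))$. Conversely, solutions of (1) and (2), extended by zeros and scaled to $c\in\Delta$, are optimal by complementary slackness, and $I=I(c)$.

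Fix $c$ with pair $(I,S)$. The optimal $u$ are the nonnegative solutions of $A^Tu=M^Tc$ supported in $I$, and one of them is positive on $I$. So they are unique if and only if the first rank condition holds. If $y\in\mathcal F(c)$, $x\in\mathcal X$ and $Mx\le y$, then $A_Ix=b_I$ and $M_Sx=y_S$. So the second rank condition makes $x$ unique. If it fails, take $x$ from (1) and $y=Mx+\sum_{i\notin S}e^i$. Moving $x$ slightly in the common kernel of $A_I$ and $M_S$ contradicts (N1).

Finally, (3) gives $\dim\mathcal F(c)=(n-|I|)+(q-|S|)$, and the dimension formula for $\Psi$ yields (4). $\square$

**Lemma 2.** *All data sufficiently close to those of a nondegenerate program define a bounded program of the same type.*

*Proof.* By (3), solutions of (1) and (2) can be continued continuously to nearby data. In particular the program stays feasible, and the pairs with $|S|=1$ give a uniform lower bound for the objectives. We have to exclude new pairs.

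Suppose that $(I,S)$ has solutions $x^\nu,u^\nu,c^\nu$, with $c^\nu\in\Delta$, for a sequence of data $(A^\nu,b^\nu,M^\nu)$ converging to $(A,b,M)$. We may assume $c^\nu\to c$. By (1) and (3) there is $\hat x$ with $A\hat x>b$. So the optimal values $h^\nu(c^\nu)$ are bounded, and
$$(u^\nu)^T(A^\nu\hat x-b^\nu)=(c^\nu)^TM^\nu\hat x-h^\nu(c^\nu)$$
shows that $u^\nu$ is bounded.

There is no $d\ne0$ with $Ad\ge0$ and $c^TMd=0$. Otherwise $Md\ge0$ by boundedness, and $Mx\le M(x+d)\in\mathcal F(c)$ for $x\in\mathcal X(c)$ contradicts (N1). Hence $x^\nu$ is bounded and $\mathcal X(c)$ is a polytope. A subsequence converges to optimal solutions $x,u$ for $c$.

By (N2), $I(c)$ is the support of $u$. So $I(c)\subseteq I$, and also $S(c)\subseteq S$. The rows belonging to $(I(c),S(c))$ span $\mathbb R^n$, so small positive multiples of the additional rows can be compensated. Thus (2) is solvable for $(I,S)$.

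The constraints in $I$ are active at $x$, hence at some vertex $x'$ of $\mathcal X(c)$. By (N1), $Mx'$ is a vertex of $\mathcal F(c)$ and $\{x'\}=\mathcal X(c')$ for some $c'$. The rows active at $x'$ are therefore independent, and a small move from $x'$ solves (1) for $I$. So $(I,S)$ is not new. $\square$

*Proof of Theorem 1.* Lemma 2 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. If (iii) holds, we can choose data of type $\mathcal T$ such that all square submatrices of $(A\ b)$ and of $\binom AM$ are nonsingular. Then (1) forces $|I|\le n$, and (2) forces $|I|+|S|>n$. Both rank conditions follow. $\square$

From now on $q=3$. For a nondegenerate program, let $\Lambda(\sigma)$ be the disjoint union of $I(\sigma)$ and $S(\sigma)$. If $e,e'$ are the two sides of a 2-cell $\tau$ at its corner $p$, then Lemma 1 shows that $\Lambda(\tau)\setminus\Lambda(p)$ has two elements, one in $\Lambda(e)$ and the other in $\Lambda(e')$. Hence
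$$\Lambda(e)\setminus\Lambda(p)=\Lambda(\tau)\setminus\Lambda(e').\tag{5}$$
This rule transports indices through the decomposition, much like the connections used in [15].

**Lemma 3.** *In a stable type, no interior 0-cell is a corner of exactly one non-triangular 2-cell.*

*Proof.* Let $p$ have the neighbors $p_1,\dots,p_d$ in cyclic order, and let $pp_ip_{i+1}$ be a triangular cell $\tau_i$ for all $i<d$. Let $j_i$ be the element of $\Lambda(pp_i)\setminus\Lambda(p_i)$. By (5), both $j_i$ and $j_{i+1}$ equal the element of $\Lambda(\tau_i)\setminus\Lambda(p_ip_{i+1})$. So $j_1=j_d$. In the remaining 2-cell $\tau$ at $p$, consider the sides at $p_1$ and $p_d$ that do not end at $p$. By (5), both have the index set $\Lambda(\tau)\setminus\{j_1\}$. They coincide, so $\tau$ is a triangle. $\square$

*Proof of Theorem 2.* We use the method of pattern insertion, cf. [3]. Let $t_E$ and $s_E$ count all types and the stable types with $E$ edges. The number of rooted 3-connected planar maps with $E$ edges is asymptotic to a constant times $4^EE^{-5/2}$ [23]. A type is such a map, rooted and oriented by the numbering at $o$. Conversely, inserting $o$ into the root face and joining it to the ends of the root edge and to the next vertex maps those with $E-3$ edges injectively to types. So $t_E=\Theta(4^EE^{-5/2})$.

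By Euler's formula, a type has at least $f=\lceil E/3\rceil-1$ two-cells. Take a stable type and choose $a=\lfloor2^{-16}f\rfloor$ of its 2-cells. In each of them pick consecutive corners $p_1,p_2,p_3$, insert a path $p_1,p',p'',p_3$, and join $p'$ and $p''$ to $p_2$. The graph stays 3-connected and has $E+5a$ edges.

All $2a$ new vertices violate the condition of Lemma 3. An old vertex other than the picked corners keeps its number of non-triangular cells. So at most $5a$ vertices violate the condition. Deleting the new vertices recovers the original type and the chosen cells, whence
$$s_E\binom fa\le2^{5a}\,t_{E+5a}=O(2^{15a}t_E).$$
Since $\binom fa\ge2^{16a}$, we obtain $s_E/t_E=O(2^{-a})$. $\square$

For Theorem 3 we overlay a red and a blue triangulation, both drawn with curves. The red one contains two copies of each pseudoline. The blue one will force these copies to bound disjoint convex sets. Representing a pseudoline by two disjoint convex sets is a known device, see [21, 2].

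*Step 1: chords.* Draw $\mathcal L$ in a triangle $T$, with all pseudolines running from the left side to the right side. Replace the $i$-th pseudoline by two disjoint curves close to it, $\gamma_i^+$ above and $\gamma_i^-$ below. The *positive side* of each is the one not containing the other. Close to each side of $T$ draw six parallel segments across $T$, with positive sides facing away from that side. They bound strictly nested triangles $T_1\subset\dots\subset T_6\subset T$, and all crossings among the $\gamma_i^\pm$ lie in the interior of $T_1$. All these curves and segments are called *chords*. Two chords cross at most once.

*Step 2: the red triangulation $R$.* Order the vertices of this subdivision of $T$, the interior ones first. Triangulate each region by the diagonals from its first vertex. Every edge not contained in $\partial T$ then has an interior endpoint.

*Step 3: the blue triangulation $B$.* Start from a copy of $R$.

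(a) Around each interior vertex $r$ cut out a small polygon $Q_r$ with one corner on each edge at $r$. In the remainder of each triangle place a vertex, its *center*, and join it to all corners of that remainder.

(b) Near $r$ use coordinates with origin $r$ in which the red edges are rays and $Q_r$ is convex. Choose them so that each of the two chords through $r$ encloses an angle $\pi-4\eta$ on its positive side. Here $\eta>0$ may depend on the chord and is less than a tenth of the smallest angle between red edges at $r$. Measuring angles so that the first chord has the directions $2\eta$ and $\pi-2\eta$, take points $z_1,z_2$ in the directions $\eta$ and $\pi-\eta$. Take $z_3,z_4$ likewise for the second chord. Insert $z_1,\dots,z_4$ in turn, each so close to $r$ that it lies in the current blue polygon containing $r$, and join it to the corners of that polygon.

(c) Direct each red edge away from its earlier endpoint, and push the corners of the $Q_r$ lying on it slightly to its left.

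In (b), a blue edge crosses the red edges whose directions lie in the smaller angle between the directions of its ends. These crossings, and the blue polygon containing $r$ at each stage, depend only on the cyclic order of the red directions and the directions $\pm z_i$. This order is the same for all admissible coordinates. Since blue edges do not cross each other, the order of the crossings along each red edge is determined too.

*Step 4: the boundary.* Cut along a closed curve just inside $\partial T$, which encloses all interior vertices and crossings. Mark three numbered corners on it, one near each corner of $T$, immediately before the edges ending there in counterclockwise order. Let $\mathcal O$ be the decomposition of the enclosed disc by the red and blue edges.

The combinatorial structure of $\mathcal O$ is computable from $\mathcal L$ in polynomial time. The construction has these properties.

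**(O1)** In the interior of $T$, a red and a blue edge meet at most once, in a crossing, and each vertex lies in an open triangle of the other color.

**(O2)** For each chord through an interior red vertex $r$, one of the blue edges $z_1z_2$, $z_3z_4$ crosses all red edges at $r$ on the closed positive side of the chord.

**(O3)** Every blue triangle lies in the closed star of a red vertex.

**Lemma 4.** *If $\mathcal L$ is stretchable, then $\mathcal O$ is the type of a nondegenerate program with six variables.*

*Proof.* Draw the chords straight. For each chord $\gamma$ let $l_\gamma$ be an affine function vanishing on it and positive on its positive side. The concave function $-\sum|l_\gamma|$ shows that the subdivision is regular. Pulling its vertices in order gives $R$, which is therefore regular. For small $\varepsilon>0$ replace each chord by the nearby arc of the circle $l_\gamma(w)=\varepsilon\|w\|^2$, and move the vertices accordingly, keeping the edges straight. Then $R$ is still regular, with a concave function $f$. All angles on the positive sides of chords are now slightly less than $\pi$, so Step 3 can be carried out in Euclidean coordinates.

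For each interior $r$ choose an affine function $f_r\ge f$ with equality only at $r$. For small $\varepsilon'>0$, the minimum of $f$ and all $f_r-\varepsilon'$ cuts out the polygons $Q_r$. The centers and the $z_i$ are inserted by pulling, and (c) is a small displacement. So $B$ is regular, with a concave function $g$. In Step 4 use a straight triangle close to $T$. Identify the plane affinely with $\{c\mid k^Tc=1\}$ so that this triangle becomes $\Delta$. Each vertex $j$ of $R$ or $B$ becomes a vector $w_j\in\mathbb R^3$.

Consider the objective $x'+x''$, where $x',x''\in\mathbb R^3$, with the constraints
$$w_r^Tx'\ge f(w_r)\quad(r\text{ red}),\qquad w_s^Tx''\ge g(w_s)\quad(s\text{ blue}).$$
A dual feasible solution for $c\in\Delta$ represents $c$ as a convex combination of red vertices and as one of blue vertices. The unique optimum consists of the barycentric coordinates of $c$ in $R$ and in $B$. So the program is bounded, $h=f+g$, the type is $\mathcal O$, and the first condition in (3) holds.

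Let $V_1,V_2,V_3$ be the linear spans of the smallest red simplex, blue simplex and face of $\Delta$ containing $c$. A vector in the common kernel of $A_I$ and $M_S$ satisfies $x'\in V_1^\perp$, $x''\in V_2^\perp$ and $x'+x''\in V_3^\perp$. By (O1) and Step 4, either at most one $V_i^\perp$ is nonzero, or two of them are distinct lines and the third is zero. So their sum is direct, and $x'=x''=0$. $\square$

For the converse we must handle arbitrary $m$ and $n$. Let $\Omega$ be the interior of $T_2$. For an interior cell $\sigma$ of $\mathcal O$, let $J(\sigma)$ consist of the vertices of the smallest red simplex and of the smallest blue simplex containing it. Then $J$ is monotone and $|J(\sigma)|=4+\dim\sigma$. The vertices that belong to $J(\sigma)$ for some $\sigma\subseteq\Omega$ are called *relevant*.

**Lemma 5.** *Suppose that a nondegenerate program has type $\mathcal O$. Then there are vectors $\rho_j\in\mathbb R^3$ for the relevant vertices $j$ such that, for each 0-cell $p\in\Omega$, any three of the four vectors $\rho_j$, $j\in J(p)$, are independent and*
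$$\sum_{r\in J(p)\text{ red}}\lambda_r\rho_r=\sum_{s\in J(p)\text{ blue}}\lambda_s\rho_s\tag{6}$$
*with positive coefficients.*

*Proof.* We first attach a constraint to each relevant vertex $j$. A red triangle meeting $T_i$ lies in $T_{i+1}$. By (O3), a blue triangle meeting $T_i$ lies in $T_{i+2}$. So the closed star of $j$, in its own triangulation, is a disc in $T_6$ and consists of interior cells. For these, $S=\{1,2,3\}$ and $|I(\sigma)|=n-2+\dim\sigma$.

Consider the covering pairs $\sigma<\tau$ with $J(\tau)\setminus J(\sigma)=\{j\}$. Here $\sigma$ lies on the boundary circle of the star and $\tau$ lies in the open star. There is exactly one such pair for each cell $\sigma$ on this circle. By (5), consecutive pairs along the circle have the same difference $I(\tau)\setminus I(\sigma)$. Denote its only element by $\Phi(j)$. Since $\Omega$ is connected, the integer
$$\zeta_i=|I(\sigma)\cap\{i\}|-|\{j\in J(\sigma)\mid\Phi(j)=i\}|$$
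is, for each constraint $i$, independent of the cell $\sigma\subseteq\Omega$.

Suppose that $\zeta_i<0$. Then $\Omega$ is covered by the open stars of the vertices $j$ with $\Phi(j)=i$. The boundary circles of distinct such stars are disjoint. Indeed, at a common 0-cell $p$, the 1-cells leading into the two stars would both have the index set $I(p)\cup\{i\}$. They would coincide, and so would the two vertices. Hence these stars are nested or disjoint, and the connected set $\Omega$ lies in one of them. This is impossible, because $\Omega$ contains several vertices of either color.

So all $\zeta_i$ are nonnegative. With $Z=\{i\mid\zeta_i=1\}$ it follows that $\Phi$ is injective on each $J(\sigma)$ and that $I(\sigma)$ is the disjoint union of $Z$ and $\Phi(J(\sigma))$. In particular $|Z|=n-6$.

At a 0-cell $p\in\Omega$, the $n+1$ rows of $A_{I(p)}$ and $M$ have rank $n$, and (2) is a relation involving all of them. So any $n$ of them are independent. The quotient of $\mathbb R^n$ by the span of the rows of $A_Z$ and $M$ therefore has dimension three. Let $\rho_j$ be the class of $A_{\Phi(j)}$ if $j$ is red, and the class of $-A_{\Phi(j)}$ if $j$ is blue. Independence follows, and (2) becomes (6). $\square$

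Normalize the $\rho_j$ to unit length. Each red triangle in $T_1$ contains its center, so by Lemma 5 its three vectors span a spherical triangle.

**Lemma 6.** *After possibly replacing all $\rho_j$ by $-\rho_j$, these spherical triangles have the following properties.*

(i) *Each is oriented as the corresponding red triangle.*

(ii) *At a red vertex $r\in T_1$, the angles of those on the positive side of a chord through $r$ add up to less than $\pi$.*

(iii) *At a red vertex in the interior of $T_1$, the angles add up to $2\pi$.*

*Proof.* (i) A 0-cell $p\in\Omega$ is a crossing of two edges or a vertex in a triangle. Draw these two simplices straight, preserving the orientation. This assigns a sign to each ordered triple in $J(p)$. The four drawn points satisfy an affine relation with the same signs as (6). By Cramer's rule, the signs of the determinants of the $\rho_j$ agree with the drawn ones up to a common factor $\epsilon_p=\pm1$.

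Let a 1-cell join $p,p'\in\Omega$. It is a piece of an edge inside a triangle of the other color, and by (O1) it does not begin and end on the same side. So this edge and this triangle have a straight drawing that induces the signs at both $p$ and $p'$. As $J(p)$ and $J(p')$ share a triple, $\epsilon_p=\epsilon_{p'}$.

The red edges in $T_1$, the blue edges in the polygons $Q_r$ with $r\in T_1$, and the blue edges at the centers in $T_1$ form a connected subset of $\Omega$. We may thus assume $\epsilon_p=1$ on this set. At the centers this gives (i).

(ii) Project along $\rho_r$ to the tangent plane of the sphere. If a blue edge $ss'$ crosses a red edge $rr'$, then by (6) the direction of $\rho_{r'}$ lies in the open arc, of length less than $\pi$, between the directions of $\rho_s$ and $\rho_{s'}$. By (O2), all edges at $r$ of the triangles in question have their directions in one such arc. These triangles are consecutive, and by (i) each turns the direction counterclockwise by less than $\pi$. So the direction moves monotonically inside the arc.

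(iii) The corners of the blue triangle containing $r$ divide the circle of directions into three arcs of length less than $\pi$. Since $\epsilon_r=1$, these arcs have the same cyclic order as the sides of the triangle. Each red edge at $r$ crosses one side and has its direction in the corresponding arc. As in (ii), the directions move monotonically within each arc. Hence they go around exactly once. $\square$

The last lemma is a spherical form of the classical Tietze–Nakajima principle that local convexity implies convexity.

**Lemma 7.** *Let a triangulated closed disc be mapped continuously to the unit sphere, each triangle homeomorphically onto a positively oriented spherical triangle. Suppose that the angle sum is $2\pi$ at interior vertices and less than $\pi$ at boundary vertices. Then the map is injective on the open disc, and the positive multiples of the image of the open disc form an open convex cone.*

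*Proof.* Give the disc the length metric obtained by gluing the spherical triangles. The map is a local isometry in the interior, and each boundary point has a neighborhood isometric to a convex spherical sector. By compactness, any two interior points are joined by a shortest path, which is locally a great-circle arc. If such an arc passes through a boundary point, it runs along the boundary near that point. So the set of parameters at which the path is on the boundary is open and closed, hence empty.

A great-circle arc of length greater than $\pi$ can be shortened by an arbitrarily small variation with fixed ends. So the path has length at most $\pi$. This proves injectivity, and it shows that the open image $W$ contains the shorter arc between any two of its non-antipodal points. If $W$ contained both $w$ and $-w$, the arcs from $-w$ to the points near $w$ would make $W$ the whole sphere. But $W$ is homeomorphic to an open disc. The assertion follows. $\square$

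*Proof of Theorem 3.* (a) Compute $\mathcal O$ and test whether its graph is simple and 3-connected. If so, it is a type, and we set $\mathcal T=\mathcal O$. Otherwise $\mathcal L$ is not stretchable by Lemma 4, and we let $\mathcal T$ be the unstable type of Example 1. In that case nothing remains to be shown.

(b) Lemma 4 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) holds by definition.

(c) Assume (iii). Lemmas 5 and 6 give a map from $T_1$ to the sphere. Let $H_i^\pm$ be the part of $T_1$ on the closed positive side of $\gamma_i^\pm$. At each of its boundary vertices, each of the discs $T_1$ and $H_i^\pm$ lies on the positive side of a chord through that vertex. So Lemma 7 applies to all of them. Their interiors yield open convex cones $W$ and $W_i^\pm\subseteq W$ not containing the origin. Injectivity on the interior of $T_1$ shows that $W_i^+\cap W_i^-=\emptyset$.

By separation there are linear functions $\mu_0,\dots,\mu_N$ such that $\mu_0>0$ on $W$, $\mu_i>0$ on $W_i^+$, and $\mu_i<0$ on $W_i^-$. Restrict $\mu_1,\dots,\mu_N$ to the plane $\mu_0=1$. Every region of $\mathcal L$ contains an interior point of $T_1$ outside all strips between $\gamma_i^-$ and $\gamma_i^+$. The ray through the image of this point meets the plane in a point with the sign vector of the region. Since $N$ lines have at most $1+N+\binom N2$ regions, there are no further sign vectors. We have found a stretching, which proves (i).

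(d) Let the data be rational of encoding length $\ell$. The quotient map in Lemma 5 can be computed by Gaussian elimination, so before normalization the $\rho_j$ have polynomial encoding length. For $\mu_i$ we may take any linear function that is nonnegative at the vectors of the red vertices of $H_i^+$, nonpositive at those of $H_i^-$, and equal to one at the sum of the former. This is a solvable rational system of linear inequalities, so it has a solution of polynomial encoding length. The same holds for $\mu_0$. A rational parametrization of the plane $\mu_0=1$ gives the required stretching. $\square$
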